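# Risk-Free Bidding in Simultaneous First-Price Auctions: Tight Bounds for Subadditive Bidders

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the largest expected profit that a complement-free (subadditive) bidder can guarantee in a simultaneous first-price auction. Normalize her value for the set of all items to $1$, and let the bids of her adversary sum to at most $B\in(0,1)$. In the worst case over monotone subadditive valuations on any number of items, the guarantee is exactly

$$\rho(B)=\inf_{0<a\le 1}\ \sup_{k\in\{2,3,\dots\}}\ \frac1k\left(1-\frac{B\,a^k}{a+(1-a)\ln(1-a)}\right).$$

The guarantee $\frac12-B$ implied by earlier work is tight precisely when $B\le\frac16$. As $B\to1$, the subadditive guarantee is asymptotic to the additive one. The proof rests on an exact duality between subadditive bidding and Myerson's optimal procurement auction.

We give two consequences for subadditive bidders. First, $\rho$ is the exact lower boundary of total profit as a function of revenue in coarse correlated equilibria, both measured against optimal welfare. Second, with complete information and profit maximizers whose budgets hold in expectation, the liquid price of anarchy is an explicit constant $\Lambda\approx2.351$. This holds for both mixed Nash and coarse correlated equilibria.

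## 1 Introduction

How much profit can a bidder be sure of when all she knows about her rivals is how much they can bid in total? Narayan, Rayaprolu and Vetta [1] posed this question for complement-free bidders and called the answer the *risk-free profitability*. For simultaneous first-price auctions they gave non-matching bounds for fractionally subadditive (XOS) valuations. They did not obtain a guarantee for general subadditive valuations, where approximating by an additive function loses a logarithmic factor.

The same question underlies the theory of the price of anarchy. The standard way to show that an auction is efficient is to give each bidder a strategy that earns

$$\lambda\, v(S)-\mu\, p(S),\tag{1}$$

where $S$ is a set of her choice and $p(S)$ is the competing price of $S$. Each such guarantee is a straight line lying below the risk-free profitability curve. For subadditive bidders, the line in use is $(\lambda,\mu)=(\frac12,1)$, due to Feldman, Fu, Gravin and Lucier [2]. It gives the tight price of anarchy of $2$. However, it says nothing once prices reach half the value of the set, and it is not tight for bidders with budgets.

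We find the whole curve, and hence every achievable pair $(\lambda,\mu)$. Imagine $k$ copies of the bidder who face independent price vectors and must, between them, win every item. By subadditivity their values sum to at least $1$. Each copy may see the prices of the other copies, but not her own. The cheapest way for them to win an item is then an optimal auction for buying it from one of $k$ sellers. We prove that these procurement costs determine the worst-case profit exactly. What remains for the adversary is a moment problem, and its solution is $\rho$.

### 1.1 Related Literature

For XOS bidders in simultaneous first-price auctions, Narayan et al. [1] prove a lower bound of $\frac12(1-B)^2$. Their upper bound is $1-2B$ for $B<\frac14$ and $\frac23(1-B)$ otherwise. The exact XOS value follows from known ideas: the randomized bid of Syrgkanis and Tardos [3], and the worst-case price distribution of Christodoulou, Kovács, Sgouritsa and Tang [4]. We record it in Section 3 for comparison.

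Bhawalkar and Roughgarden [5] analyzed subadditive bidders by additive approximation. The closest work to ours is that of Feldman et al. [2]. Their bidder submits a sample from the price distribution, and a symmetry between two samples gives (1) with $(\frac12,1)$. By the minimax theorem this yields a risk-free profit of $\frac12-B$, the best bound we know of in the literature. The matching lower bound of $2$ on the price of anarchy is in [4]. Covering the items by exchangeable random sets also drives the work of Feige [6] and of Correa and Cristi [7]. A minimax argument for a related bidding game appears in recent work on maximin shares [8]. Virtual costs and ironing are due to Myerson [9], and we use the quantile form of Bulow and Roberts [10].

Liquid welfare was introduced by Dobzinski and Paes Leme [11]. Guarantees of the form (1) give a constant of about $2.18$ in autobidding models with additive and XOS valuations [12, 13], and our upper bound follows that line of argument. For subadditive bidders with budgets, Kroll, Schäfer and Tsikiridis [14] bound the price of anarchy of coarse correlated equilibria by $3$. Models of budgeted bidders vary. Our constant applies to the model of Section 6.2, in which the pair $(\frac12,1)$ also gives $3$.

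### 1.2 Overview and Results

Section 2 describes the model, and Section 3 treats XOS bidders as an example.

Sections 4 and 5 contain the main results. Section 4 proves the duality with procurement for finitely supported price distributions. Section 5 shows that the risk-free profitability of the subadditive class is $\rho(B)$. The optimal strategies come from the minimax theorem, and we make no claim about computing them efficiently.

Section 6 turns to equilibria. We bound total profit in terms of revenue, both in coarse correlated equilibria and in Bayes–Nash equilibria with independent valuations. The bound is tight for the former at every revenue level. It implies that if the bidders keep an $\varepsilon$ fraction of the optimal welfare as profit, then only an $O(\varepsilon\log\frac1\varepsilon)$ fraction of that welfare is lost. Finally, we determine the liquid price of anarchy for profit maximizers with complete information and budgets in expectation.

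## 2 The Model

### 2.1 Simultaneous Auctions and Valuation Functions

A set $I$ of $m$ items is for sale. Every bidder submits a nonnegative bid on every item. Each item goes to a highest bidder, who pays her bid. For a vector $p$ we write $p(S)=\sum_{j\in S}p_j$.

A *valuation* is a monotone function $v:2^I\to\mathbb R_{\ge0}$ with $v(\emptyset)=0$. It is

- **subadditive** (SA) if $v(S\cup T)\le v(S)+v(T)$ for all $S,T$;
- **XOS** if it is a maximum of nonnegative additive functions;
- **normalized** if $v(I)=1$.

Subadditivity is preserved by taking a maximum of two valuations, and by truncating at a nonnegative constant.

### 2.2 Bidding against an Adversary

Bidder 1 bids $b$ and the adversary bids $p$. We call $p$ the *price vector*. She wins $W(b,p)=\{j:b_j\ge p_j\}$ and earns

$$u(b,p)=v(W(b,p))-b(W(b,p)).$$

Thus ties favour Bidder 1, although our risk-free strategies work under any tie-breaking rule. She may use a distribution $\beta$ over bid vectors. Following [1], the *risk-free profitability* of a class $\mathcal C$ is

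$$\mathcal P(\mathcal C,B)=\inf_{v}\ \sup_\beta\ \inf_{p:\,p(I)\le B}\ \mathbb E_{b\sim\beta}[u(b,p)].$$

Here $v$ ranges over the normalized valuations in $\mathcal C$ on any number of items.

The answers involve the increasing function

$$h(a)=a+(1-a)\ln(1-a)=\sum_{k\ge2}\frac{a^k}{k(k-1)},\qquad 0\le a\le1,\tag{2}$$

with $h(1)=1$. For $B\in(0,1)$, define $\xi(B)$ by $h(1-\xi(B))=B$. For $B\ge0$, define

$$\rho(B)=\inf_{0<a\le1}\ \sup_{k\ge2}\ \frac1k\left(1-\frac{Ba^k}{h(a)}\right).\tag{3}$$

The letter $k$ always denotes an integer. Note that $0\le\rho\le\frac12$, and that $\rho(B)=0$ for $B\ge1$.

| Bound | Formula | $B=\frac16$ | $B=\frac14$ | $B=\frac12$ |
|---|---|---|---|---|
| Additive and XOS, exact | $\xi(B)$ | 0.481 | 0.382 | 0.187 |
| Subadditive, exact | $\rho(B)$ | 0.333 | 0.282 | 0.157 |
| Subadditive, lower bound from [2] | $\frac12-B$ | 0.333 | 0.250 | 0 |

*Table 1: Risk-free profitability in simultaneous first-price auctions.*

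## 3 Example: Additive and XOS Bidders

This example introduces the prices used in our worst-case instances. For $w\ge0$ and $a\in(0,1]$, consider the quantile function

$$Q_{w,a}(x)=w\left(1-\frac{1-a}{x}\right)^+,\qquad Q_{w,a}(0)=0.$$

It is nondecreasing and satisfies

$$x\,Q_{w,a}(x)=w\,(x-1+a)^+,\qquad \int_0^1Q_{w,a}(x)\,dx=w\,h(a).\tag{4}$$

Against such a price, the first $1-a$ of winning probability is free. Further probability costs $w$ per unit.

**Proposition 3.1** (after [3, 4]). *For $B\in(0,1)$, the additive and XOS classes have risk-free profitability $\xi=\xi(B)$.*

*Proof.* Let $\gamma\le v$ be nonnegative and additive with $\gamma(I)=1$, and put $\mu=1/\ln(1/\xi)$. Bidder 1 draws $X$ with density $\mu/(1-x)$ on $[0,1-\xi]$ and bids $X\gamma$. Her expected profit is at least

$$\sum_j\mu\big((1-\xi)\gamma_j-p_j\big)^+\ \ge\ \mu(1-\xi-B)=\xi.$$

Conversely, let $v(S)=|S|/m$ and $Q=Q_{1,1-\xi}$. The adversary assigns the prices $Q(\ell/m)/m$, for $\ell=0,\dots,m-1$, in uniformly random order. By (4) they sum to at most $B$. A bid that meets exactly $\ell+1$ of these prices earns at most

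$$\frac1m\big(1-Q(\ell/m)\big)\frac{\ell+1}{m}\le\frac1m\Big(\xi+\frac1m\Big)$$

in expectation. So the total profit is at most $\xi+\frac1m$. ∎

A subadditive valuation need not admit such a $\gamma$, so the items cannot be analyzed one at a time in this way.

## 4 Tight Bounds for Known Price Distributions

Let $G$ be a finitely supported distribution of a nonnegative price, identified with its distribution function. A bid $s$ wins with probability $G(s)$ and has expected cost $sG(s)$.

The *cost curve* $c:[0,1]\to\mathbb R_{\ge0}$ is the lower convex hull of $(0,0)$ and the points $(G(s),sG(s))$, for $s$ in the support. Let $s_1<\dots<s_d$ be the bids at its vertices other than the origin. For $p$ in the support, the *virtual cost* $\varphi(p)$ is the slope of $c$ on $(G(p-),G(p))$.

Thus $\varphi$ is nonnegative and nondecreasing, and its nonempty sublevel sets are the sets $\{p\le s_\ell\}$. Moreover,

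$$\mathbb E\big[\varphi(p)\,\mathbf 1[p\le s]\big]=c(G(s))\le sG(s)\quad\text{for all }s\ge0,\text{ with equality at each }s_\ell.\tag{5}$$

For independent $p^1,\dots,p^k\sim G$, define the *procurement cost*

$$C_k(G)=\mathbb E\Big[\min_{r\le k}\varphi(p^r)\Big].$$

This is Myerson's expression for the cost of buying from one of $k$ independent sellers. We have $C_1(G)=c(1)$, which is the largest price in the support. Also, $\varphi(p)$ has the law of $c'(X)$ for $X$ uniform on $[0,1]$. Integration by parts therefore gives, for $k\ge2$,

$$C_k(G)=\int_0^1c'(x)\,k(1-x)^{k-1}dx=k(k-1)\int_0^1c(x)(1-x)^{k-2}dx.\tag{6}$$

### 4.1 The Procurement Lower Bound

In the next theorem the prices of different items may be arbitrarily correlated.

**Theorem 4.1.** *Let $v$ be subadditive, and let $D$ be a finitely supported distribution of price vectors with marginals $G_j$. For every $k\ge1$ there is a bid vector $b$ such that*

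$$\mathbb E_{p\sim D}[u(b,p)]\ \ge\ \frac1k\Big(v(I)-\sum_{j\in I}C_k(G_j)\Big).$$

*Each $b_j$ is either $0$ or in the support of $G_j$.*

*Proof.* Draw $p^1,\dots,p^k$ independently from $D$. Let $\varphi_j$ be the virtual cost for $G_j$, and let $r(j)$ be the smallest index $r$ minimizing $\varphi_j(p^r_j)$.

Fix $r$, an item $j$, and all the vectors other than $p^r$. The values of $p^r_j$ for which $r(j)=r$ form a sublevel set of $\varphi_j$. If this set is empty, put $b^r_j=0$. Otherwise it equals $\{p\le s_\ell\}$ for some $\ell$, and we put $b^r_j=s_\ell$. The resulting vector $b^r$ does not depend on $p^r$.

Let $W^r=W(b^r,p^r)$. Every item $j$ lies in $W^{r(j)}$, so subadditivity gives

$$\sum_{r=1}^k v(W^r)\ge v(I).$$

Now condition on the vectors other than $p^r$. By the equality case of (5), the expected payment of $b^r$ for item $j$ equals the conditional expectation of $\varphi_j(p_j^r)\,\mathbf 1[r(j)=r]$. When the sublevel set is empty, both quantities are $0$. Taking expectations and summing over $r$ and $j$, we obtain

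$$\sum_{r=1}^k\mathbb E[b^r(W^r)]=\sum_jC_k(G_j).$$

Hence some $r$ has $\mathbb E[u(b^r,p^r)]\ge\frac1k\big(v(I)-\sum_jC_k(G_j)\big)$. Since $b^r$ is independent of $p^r$, some realization of $b^r$ does at least as well against $D$. ∎

### 4.2 The Procurement Upper Bound

We now show that, in the worst case, no other strategy improves on Theorem 4.1. Let $p$ and $q$ be jointly distributed nonnegative random vectors. We call $q$ a *virtual price* for $p$ if

$$\mathbb E\big[q_j\mathbf 1[p_j\le s]\big]\le s\Pr[p_j\le s]\qquad\text{for all }j\in I,\ s\ge0.\tag{7}$$

**Claim 4.2.** *Let $q$ be a virtual price for $p$. Suppose $v(S)\le t+q(S)$ for every set $S$ and every realization of $q$. Then no bid vector earns more than $t$ in expectation. This remains true if the bidder loses ties on some fixed set of items.*

*Proof.* Let $W$ be the set won by $b$. Summing (7) with $s=b_j$ gives $\mathbb E[q(W)]\le\mathbb E[b(W)]$, and the bound follows. For items on which she loses ties, note that (7) also holds with the event $p_j<s$, by taking limits from the left. ∎

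Facility location functions satisfy this hypothesis. Given $t>0$ and a finite nonempty set $\Omega$ of nonnegative vectors, put $f_{t,\Omega}(\emptyset)=0$ and

$$f_{t,\Omega}(S)=\min_{\emptyset\ne A\subseteq\Omega}\Big\{t|A|+\sum_{j\in S}\min_{q\in A}q_j\Big\}\qquad(S\ne\emptyset).\tag{8}$$

This function is monotone. It is subadditive because the union of minimizers for $S$ and $T$ may be used for $S\cup T$. Taking $A=\{q\}$ gives $f_{t,\Omega}(S)\le t+q(S)$ for every $q\in\Omega$.

**Theorem 4.3.** *Let $G$ have finite support, rational probabilities and mean $\bar p$. Let $t>0$ satisfy $kt+C_k(G)>1$ for every $k\ge1$. Then, for some $m$, there are a normalized subadditive valuation $v$ and random vectors $p,q$ on $m$ items such that:*

1. *$mp_j\sim G$ for every item $j$, and $p(I)=\bar p$ always;*
2. *$q$ is a virtual price for $p$, and $v(S)\le t+q(S)$ always.*

*In particular, no bid vector earns more than $t$ in expectation.*

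*Proof.* Let $N$ be a large multiple of the denominators of the probabilities in $G$. Create one item for each sequence $j=(j_1,\dots,j_N)$ whose empirical distribution is $G$, and let $m$ be the number of items. For each *scenario* $\sigma\in[N]$, set

$$p^\sigma_j=\frac{j_\sigma}{m},\qquad q^\sigma_j=\frac{\varphi(j_\sigma)}{m}.$$

Let $(p,q)=(p^\sigma,q^\sigma)$ for a uniformly random $\sigma$.

The entry $j_\sigma$ has law $G$ when $j$ is fixed and $\sigma$ is uniform. It also has law $G$ when $\sigma$ is fixed and $j$ is uniform. This proves the first property. By (5), $q$ is a virtual price for $p$.

Let $f=f_{t,\Omega}$ with $\Omega=\{q^1,\dots,q^N\}$. We claim that $f(I)\ge1$ when $N$ is large. A choice of $k\ge1/t$ scenarios in (8) costs at least $1$. Consider instead $k<1/t$ scenarios. For a uniformly random item, the corresponding $k$ entries form a sample without replacement, whose law tends to $G^k$ as $N\to\infty$. The cost of this choice therefore tends to $kt+C_k(G)>1$. The cost depends only on $k$ and $N$, and there are finitely many such $k$, so the claim holds.

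Thus $v=\min\{f,1\}$ is normalized and subadditive, and it has the second property. Claim 4.2 completes the proof. ∎

Fix $G$ as in Theorem 4.3, and consider all normalized subadditive instances in which every $mp_j$ has law $G$. The two theorems show that the infimum of the best-response profit over these instances is exactly

$$\sup_{k\ge1}\frac{1-C_k(G)}{k}.$$

## 5 Tight Bounds for Subadditive Valuation Functions

We now let the adversary choose the price distributions, subject only to his budget.

**Theorem 5.1.** *For every $B\in(0,1)$, we have $\mathcal P(SA,B)=\rho(B)$.*

### 5.1 The Subadditive Lower Bound

The first step expresses procurement costs as moments. All measures below are nonnegative and have finite support in $(0,1]$.

**Claim 5.2.** *Let $D$ be a finitely supported distribution of price vectors with marginals $G_j$. There is a measure $\nu$ such that*

$$\sum_jC_k(G_j)=\int a^k\,d\nu\quad\text{for all }k\ge1,\qquad\text{and}\qquad\int h\,d\nu\le\mathbb E_D[p(I)].$$

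*Proof.* It suffices to treat one item and then add the measures. Put $a(y)=\Pr[\varphi(p)>y]$. Then $C_k(G)=\int_0^\infty a(y)^k\,dy$. So we let $\nu$ be the image under $a(\cdot)$ of Lebesgue measure on $\{y\ge0:a(y)>0\}$. By (2) and (6),

$$\int h\,d\nu=\sum_{k\ge2}\frac{C_k(G)}{k(k-1)}=\int_0^1c(x)\sum_{k\ge2}(1-x)^{k-2}\,dx=\int_0^1\frac{c(x)}{x}\,dx.$$

Since $c$ is convex with $c(0)=0$, the ratio $c(x)/x$ is nondecreasing. For $s$ in the support and $x\in(G(s-),G(s)]$, it is therefore at most $c(G(s))/G(s)\le s$. Hence the last integral is at most the mean of $G$. ∎

Call a pair $(t,\nu)$ *feasible for $B$* if

$$t\ge0,\qquad\int h\,d\nu\le B,\qquad kt+\int a^k\,d\nu\ge1\quad\text{for all }k\ge2.\tag{9}$$

The next claim shows that measures with a single atom suffice.

**Claim 5.3.** *For every $B\ge0$, $\rho(B)$ is the infimum of $t$ over the pairs feasible for $B$. Consequently $\rho$ is convex and nonincreasing.*

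*Proof.* By (3), $\rho(B)$ is this infimum when $\nu$ is restricted to a single atom of some mass $w\ge0$ at some point $a$. So we must show that $t\ge\rho(B)$ for every feasible $(t,\nu)$. This is clear if $t\ge\frac12$. Assume $t<\frac12$. Then $\nu\ne0$, and the moments $M_k=\int a^kd\nu$ are positive.

Let $F^+$ be the piecewise linear interpolation of $\ln M_k$ on $[2,\infty)$. It is bounded above, and it is convex by the Cauchy–Schwarz inequality. Let $F^-$ be the piecewise linear interpolation of $\ln(1-kt)$ over the integers $k\ge2$ with $kt<1$. It is concave, and $F^-\le F^+$ on its domain.

Some affine function lies above $F^-$ on its domain and below $F^+$ on $[2,\infty)$. If $F^-$ is defined only at $2$, extend the first linear piece of $F^+$. Otherwise, separate the epigraph of $F^+$ from the hypograph of $F^-$. The separating line is not vertical, since both domains contain $[2,3]$.

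Write this affine function as $k\mapsto\ln w+k\ln a$. Then $a\le1$, because $F^+$ is bounded above, and

$$1-kt\le wa^k\le M_k\qquad\text{for all }k\ge2.$$

By (2), the right-hand inequalities give $wh(a)\le\int h\,d\nu\le B$. So $t$ is feasible with a single atom, and $t\ge\rho(B)$.

Finally, (9) is linear in $(t,\nu,B)$, and increasing $B$ only relaxes it. This gives convexity and monotonicity. ∎

We can now describe the shape of the curve. Write $H_k=1+\frac12+\dots+\frac1k$.

**Claim 5.4.**

1. *$\rho(B)\ge\big(\frac{k}{k+1}-B\big)/H_k$ for all $k\ge1$ and $B\ge0$.*
2. *$\rho(B)=\frac12-B$ if and only if $B\le\frac16$.*
3. *As $B\uparrow1$, both $\rho(B)$ and $\xi(B)$ are asymptotic to $(1-B)/\ln\frac1{1-B}$.*

*Proof.* For a feasible pair, (2) and (9) give

$$B\ge\sum_{\ell=2}^{k+1}\frac{1-\ell t}{\ell(\ell-1)}=\frac k{k+1}-tH_k.$$

This proves the first part. In particular, $\rho(B)\ge\frac12-B$ and $\rho(B)\ge\frac49-\frac23B$, and the latter bound is strictly larger when $B>\frac16$. Letting $a\to0$ in (3) gives $\rho(B)\le\max\{\frac12-B,\frac13\}$. The second part follows.

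For the third part, put $\delta=1-B$. The first part with $k=\lceil\frac1\delta\ln\frac1\delta\rceil$ gives $\rho(B)\ge(1-o(1))\,\delta/\ln\frac1\delta$. Taking $a=1-\xi$ in (3) gives $\rho\le\xi$, by Bernoulli's inequality. Finally, $\delta=\xi(1+\ln\frac1\xi)$ implies $\xi\sim\delta/\ln\frac1\delta$. ∎

Call a pair $(\lambda,\mu)$ of nonnegative numbers *valid* if $\lambda-\mu B\le\rho(B)$ for all $B\ge0$. Every $B\ge0$ has a valid pair attaining equality. For $B>0$ take a supporting line of $\rho$, and for $B=0$ take $(\frac12,1)$.

**Theorem 5.5.** *Let $(\lambda,\mu)$ be valid, let $v$ be subadditive, and let $S\subseteq I$ and $\varepsilon>0$. There is a randomized bid, equal to zero outside $S$, whose expected profit is at least*

$$\lambda v(S)-\mu p(S)-\varepsilon$$

*against every price vector $p$, under any tie-breaking rule.*

*Proof.* Items won for free outside $S$ only help, so assume $S=I$. If $v(I)=0$, bid zero. Otherwise scale so that $v(I)=1$.

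Let $1/\delta$ be a large integer, and let $\Gamma=\{0,\delta,2\delta,\dots,1+\delta\}$. Consider the finite zero-sum game in which the adversary picks $p\in\Gamma^I$, Bidder 1 picks $b\in(\Gamma\cap[0,1])^I$, and her payoff is $u(b,p)+\mu p(I)$.

Fix a mixed strategy $D$ of the adversary. Let $t\ge0$ be the best expected profit against $D$ of a bid in $\Gamma^I$. By Theorem 4.1 and Claim 5.2, there is a measure $\nu$ for which $(t,\nu)$ is feasible for $\mathbb E_D[p(I)]$. Claim 5.3 then gives

$$t\ge\rho\big(\mathbb E_D[p(I)]\big)\ge\lambda-\mu\,\mathbb E_D[p(I)].$$

Replacing a bid of $1+\delta$ by $0$ saves $1+\delta$ and loses value at most $1$. So profit $t$ is available to Bidder 1 in the finite game. By the minimax theorem, she has a mixed strategy $\beta$ with expected profit at least $\lambda-\mu p(I)$ against every $p\in\Gamma^I$.

For arbitrary prices, draw $b\sim\beta$ and add to every coordinate a common number $\eta$, drawn independently and uniformly from $(0,\delta)$. For any fixed $p$, ties then have probability zero. Given $\eta$, let $p'_j$ be the least element of $\Gamma$ that is at least $p_j-\eta$, or $1+\delta$ if there is none. Almost surely she wins exactly $W(b,p')$. Moreover, $p'_j\le p_j+\delta$. Her expected profit is therefore at least

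$$\lambda-\mu p(I)-(1+\mu)m\delta.$$

Taking $\delta$ small proves the theorem. ∎

Choosing the supporting line at $B$ gives $\mathcal P(SA,B)\ge\rho(B)$.

### 5.2 The Subadditive Upper Bound

Fix $B\in(0,1)$ and $t>\rho(B)$. Since $\rho$ is convex, it is continuous at $B$. So there are $w\ge0$ and $a\in(0,1]$ such that

$$wh(a)<B,\qquad kt+wa^k>1\quad\text{for all }k\ge2.$$

For a large integer $L$, let $G$ be the uniform distribution on the list

$$Q_{w,a}\big(\tfrac1L\big),\ Q_{w,a}\big(\tfrac2L\big),\ \dots,\ Q_{w,a}\big(\tfrac{L-1}L\big),\ w+1.$$

The last entry makes it expensive to win every item with certainty. By (4), the mean of $G$ is at most $wh(a)+(w+1)/L$. This is at most $B$ when $L$ is large.

Also by (4), every point defining the cost curve lies on or above the convex function $w(x-1+a)^+$. Hence so does the cost curve. By (6), for $k\ge2$,

$$C_k(G)\ge k(k-1)\,w\int_0^a(a-y)\,y^{k-2}\,dy=wa^k.$$

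In addition, $C_1(G)=w+1$. Thus $kt+C_k(G)>1$ for every $k\ge1$.

Theorem 4.3 now supplies a normalized subadditive valuation and a randomized adversary who always respects the budget $B$ and holds every bid to expected profit at most $t$. Therefore $\mathcal P(SA,B)\le t$. This completes the proof of Theorem 5.1. ∎

It follows that the valid pairs are the only nonnegative pairs for which the conclusion of Theorem 5.5 holds for all subadditive valuations.

## 6 Bounds for Equilibria

In this section there are any number of subadditive bidders. A *coarse correlated equilibrium* is a distribution over bid profiles from which no bidder gains by switching to an independently drawn bid vector. A *mixed Nash equilibrium* is one in which the bidders randomize independently.

Let $R_j$ be the expected highest bid on item $j$, so that the revenue is $R=\sum_jR_j$. Our guarantees hold for every tie-breaking rule. Our tight examples use a fixed priority order on each item.

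### 6.1 Profit and Revenue

Let $U$ be the total expected profit of the bidders. Let $\mathrm{OPT}$ be the expected optimal welfare, assumed positive and finite.

**Theorem 6.1.** *With subadditive bidders, every coarse correlated equilibrium, and every Bayes–Nash equilibrium with independent valuations, satisfies*

$$\frac U{\mathrm{OPT}}\ \ge\ \rho\Big(\frac R{\mathrm{OPT}}\Big).$$

*Conversely, for every $B\in(0,1)$ and $\varepsilon>0$, some two-bidder instance has a coarse correlated equilibrium with $R/\mathrm{OPT}\le B$ and $U/\mathrm{OPT}\le\rho(B)+\varepsilon$.*

*Proof.* The inequality uses the standard deviation argument [3, 15]. Fix a valid pair $(\lambda,\mu)$. Bidder $i$ samples valuations for the others from the prior; with complete information she uses their true valuations. She computes her bundle $S_i$ in an optimal allocation for this profile and plays the strategy of Theorem 5.5 for $S_i$. These strategies can be chosen measurably, since a strategy that works for one valuation works for all nearby ones with a slightly larger error.

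The pair $(v_i,S_i)$ is independent of the competing bids. Letting the error tend to zero, her equilibrium profit is therefore at least

$$\lambda\,\mathbb E[v_i(S_i)]-\mu\sum_j\Pr[j\in S_i]\,R_j.$$

Now $(v_i,S_i)$ has the same law as in the true optimal allocation. Summing over $i$ gives $U\ge\lambda\,\mathrm{OPT}-\mu R$. Choose the valid pair that attains equality at $R/\mathrm{OPT}$.

For the converse, convexity gives $\rho(B)\le\frac12(1-B)$. So we may choose $t\in(\rho(B),\rho(B)+\varepsilon]$ with $t+B\le1$. Take the instance $(v,p,q)$ of Section 5.2, in which $p(I)=\bar p\le B$. Make two disjoint copies $I_1,I_2$ of its items, and set

$$v_1(S)=\max\big\{v(S\cap I_1),\ \min\{t+\bar p,\ v(S\cap I_2)\}\big\}.$$

Define $v_2$ symmetrically. Both valuations are subadditive, and $\mathrm{OPT}=2$.

Draw one price vector $p$, and let both bidders bid $p$ on both copies. Ties on $I_2$ go to Bidder 1, and ties on $I_1$ go to Bidder 2. Each bidder obtains value $t+\bar p$ and pays $\bar p$. Extending $q$ to both copies, we have $v_i(S)\le t+q(S)$. So by Claim 4.2 no deviation earns more than $t$. This is a coarse correlated equilibrium with $U=2t$ and $R=2\bar p$. ∎

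Suppose that $U=\varepsilon\,\mathrm{OPT}$ with $\varepsilon>0$. Theorem 6.1 and the first part of Claim 5.4, with $k=\lceil1/\varepsilon\rceil$, show that the equilibrium welfare satisfies

$$U+R\ \ge\ \big(1-\varepsilon H_{\lceil1/\varepsilon\rceil}\big)\,\mathrm{OPT}.$$

So an equilibrium with small profits is nearly efficient. The pair $(\frac12,1)$ certifies only half the optimal welfare, even when $U=0$.

### 6.2 Bidders with Budgets

Assume complete information. Bidder $i$ has a budget $K_i\in(0,\infty]$ and maximizes her expected profit subject to her expected payment being at most $K_i$. In an equilibrium all budgets are respected, and no bidder gains from an independent randomized deviation that respects her budget.

The *liquid welfare* of a random allocation $(S_i)$ is $\sum_i\min\{\mathbb E[v_i(S_i)],K_i\}$. The *liquid price of anarchy* is the supremum, over instances and equilibria, of the optimal liquid welfare divided by the equilibrium liquid welfare.

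Put $g(a)=h(a)/a^2$, with $g(0)=\frac12$, and define

$$\Lambda=\max_{0\le a\le1}\frac{3-2a+g(a)}{1-a+g(a)}\approx2.351.\tag{10}$$

The ratio equals $\frac73$ at $a=0$ and $2$ at $a=1$. Its maximum is attained in the interior, near $a=0.37$.

**Theorem 6.2.** *For subadditive profit maximizers with complete information and budgets in expectation, the liquid price of anarchy of simultaneous first-price auctions is exactly $\Lambda$. This holds for both coarse correlated and mixed Nash equilibria.*

*Proof.* **The upper bound.** By (10), for all $a\in[0,1]$,

$$(\Lambda-1)h(a)\ge(3-\Lambda)a^2+(\Lambda-2)a^3.$$

Both coefficients on the right are positive. Integrating against a pair $(t,\nu)$ feasible for $B$ gives

$$(\Lambda-1)B\ge(3-\Lambda)(1-2t)+(\Lambda-2)(1-3t)=1-\Lambda t.$$

By Claim 5.3, the pair $\lambda=1/\Lambda$, $\mu=1-\lambda$ is valid.

Consider a coarse correlated equilibrium in which bidder $i$ has expected value $V_i$ and expected payment $P_i$. Let $(S_i)$ be an optimal random allocation, and put

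$$O_i=\min\{\mathbb E[v_i(S_i)],K_i\},\qquad \Pi_i=\sum_j\Pr[j\in S_i]\,R_j.$$

We show that

$$\min\{V_i,K_i\}-\mu P_i\ \ge\ \lambda O_i-\mu\Pi_i.\tag{11}$$

If $V_i\ge K_i$, the left side is at least $(1-\mu)K_i\ge\lambda O_i$. Otherwise the left side is at least $V_i-P_i$. This is nonnegative because she can bid zero, so we may assume that the right side of (11) is positive.

Put $\theta=O_i/\mathbb E[v_i(S_i)]\le1$. Let her sample $S_i$ independently and play the strategy of Theorem 5.5 for the set $S_i$ and the valuation $T\mapsto\theta v_i(T\cap S_i)$. Measured in this valuation, her expected profit is at least $\lambda O_i-\mu\Pi_i-\varepsilon$, which is positive for small $\varepsilon$. Her expected payment is therefore at most $\theta\,\mathbb E[v_i(S_i)]\le K_i$, so the deviation is allowed. Her true profit is no smaller. Letting $\varepsilon\to0$ proves (11).

Now sum (11) over $i$. Since $\sum_iP_i=R\ge\sum_i\Pi_i$, the liquid welfare is at least $\lambda\sum_iO_i$.

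**The lower bound.** We construct mixed Nash equilibria, using a product structure like the grid of [4]. Let $a\in(0,1)$ attain the maximum in (10), and set

$$t=\frac{1-a}{3-2a},\qquad w=\frac1{a^2(3-2a)}.$$

The expression $kt+wa^k$ is convex in $k$ and equals $1$ at $k=2$ and $k=3$. Hence it is at least $1$ for every $k\ge1$. Substituting also gives

$$\frac{1+wh(a)}{t+wh(a)}=\Lambda.\tag{12}$$

There are $n\ge2$ *rivals* and one *owner*, whose budget is infinite. Choose a rational $z=z(n)\in(0,1)$ such that $z^n\to1-a$ as $n\to\infty$. Let $N$ be large, with $zN$ an integer. The items are all tuples $(A_1,\dots,A_n)$ of subsets of $[N]$, each of size $(1-z)N$. Let $m$ be their number.

For $\sigma=(\sigma_1,\dots,\sigma_n)\in[N]^n$, the *block* $T_i(\sigma)$ consists of the items with $\sigma_i\in A_i$. Write

$$T(\sigma)=\bigcup_iT_i(\sigma),\qquad T_{-i}(\sigma)=\bigcup_{l\ne i}T_l(\sigma).$$

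The owner bids zero and wins all ties. Rival $i$ independently draws $\sigma_i\in[N]$ and $x_i\in(z,1)$, both uniformly. She bids $s(x_i)$ on her block and zero elsewhere, where

$$s(x)=\frac wm\Big(1-(z/x)^{n-1}\Big).$$

On any fixed item, and for $x\in[z,1]$, her bid is at most $s(x)$ with probability $x$. Her budget is her expected payment $R/n$, which is at most $w$.

*The rivals best respond.* On each item, the price $p_j$ faced by rival $i$ satisfies

$$s(x)\Pr[p_j\le s(x)]=\frac wm\big(x^{n-1}-z^{n-1}\big)=\frac wm\Pr[0<p_j\le s(x)].$$

Thus $q=\frac wm\mathbf 1_{T_{-i}(\sigma)}$ is a virtual price for her, with equality in (7) for all bids up to $s(1)$. For nonempty $S$, define

$$v_i(S)=w+\frac wm\min_{\sigma'\in[N]^n}\big|S\cap T_{-i}(\sigma')\big|.$$

This valuation is monotone. It is subadditive because its nonzero values lie in $[w,2w]$. By Claim 4.2, no deviation earns more than $w$.

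Under the stated strategies, she almost surely wins the set $W$ obtained from her block by deleting the blocks of the rivals with $x_l>x_i$. This set is nonempty. Suppose $d$ rivals have $x_l<x_i$. Membership in $W$ does not depend on their coordinates $A_l$. So, for every $\sigma'$, their blocks cover exactly a $1-z^d$ fraction of $W$. For the true $\sigma$, the blocks of the higher rivals miss $W$ entirely. The minimum defining $v_i(W)$ is therefore attained at $\sigma$, and $v_i(W)=w+q(W)$. By equality in (7), her expected profit is exactly $w$.

*The owner best responds.* Put $w'=\frac{n-1}{n}w$. For $y\in[0,1]$ we have $1-y^{n-1}\ge\frac{n-1}n(1-y^n)$. Taking $y=z/x$ gives

$$s(x)\,x^n\ge\frac{w'}m\big(x^n-z^n\big).$$

Thus $\frac{w'}m\mathbf 1_{T(\sigma)}$ is a virtual price for the owner. Let $\Omega$ be the set of these vectors, and give her the valuation $f=f_{t,\Omega}$. By bidding zero she wins the nonempty set $I\setminus T(\sigma)$, whose value is exactly $t$. By Claim 4.2 she cannot earn more.

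So we have a mixed Nash equilibrium. Each rival's value is at least her budget, so the liquid welfare is $t+R$.

*The optimum.* Give one item to each rival and the rest to the owner. Removing an item from a set of at least two items lowers $f$ by at most $w/m$. So this allocation has liquid welfare at least $R+f(I)-nw/m$.

To bound $f(I)$, consider $k<1/t$ scenarios in (8); larger choices cost at least $1$. Take a uniformly random item. The $k$ events that it lies in the sets $T(\sigma)$ are increasing functions of at most $kn$ indicators of the form $\mathbf 1[\ell\in A_i]$. As $N\to\infty$, distinct indicators become independent with mean $1-z$, uniformly over the choice of scenarios. Harris's inequality [16] states that increasing events of independent variables are positively correlated. Hence all $k$ events occur with probability at least $(1-z^n)^k-o(1)$, and this choice costs at least

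$$kt+w'(1-z^n)^k-o(1).$$

Let $N\to\infty$ and then $n\to\infty$. The last expression tends to $kt+wa^k\ge1$, so $f(I)\ge1-o(1)$. The term $nw/m$ vanishes. Finally, by (4),

$$R=m\int_z^1s(x)\,nx^{n-1}dx=w\int_{z^n}^1\Big(1-(z^n/y)^{\frac{n-1}n}\Big)dy\ \longrightarrow\ wh(a).$$

By (12), the ratio of optimal to equilibrium liquid welfare is at least $\Lambda-o(1)$. ∎

Thus, in this model, budgets raise the price of anarchy for subadditive bidders from $2$ to $\Lambda$. Two copies of the bidder suffice to prove the first constant, while the second needs a mixture of two and three.
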